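# Rank-One Atomic Decomposition with a Moderate Penalty Has No Spurious Stable Fixed Points on Random Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-One Atomic Decomposition (ROAD) learns a dictionary by writing the training data as a sum of column-sparse rank-one matrices. In the experiments of Cheng and Dai, its exact ADMM solver shows no error floor, although two-stage algorithms do. This paper determines which decompositions can be stable limits of that solver. We use their noise-free Gaussian model, with $K\ge M$ atoms in $\mathbb R^M$, sparsity $S\ge2$ and $N$ samples. We assume that $S$, $K/M$, $\log N$ and the penalty $\rho$ are at most a small power of $M$, that $\rho$ exceeds a constant times $SK/M$, and that $N$ exceeds $K^2$ times a fixed power of these four quantities. With high probability, the true decomposition then has a fixed point near which the solver converges linearly. Every fixed point with any other decomposition is unstable: either the iteration jumps there, or it amplifies some infinitesimal perturbation exponentially. No bound on the size or conditioning of the spurious fixed point is assumed. Convergence from arbitrary initial points is not claimed.

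## I. Introduction

Dictionary learning factors a data matrix as $Y=DX$ with sparse $X$. Popular algorithms such as MOD [2] and K-SVD [3] alternate between sparse coding and dictionary update. They often leave some atoms unrecovered, however many samples are supplied. For the related algorithm ITKrM, Pali and Schnass [4] trace this error floor to apparently stable fixed points at which one atom is duplicated and two others are merged.

Much of the theory for overcomplete dictionaries is local. The true dictionary is a local minimizer of $\ell_1$ dictionary learning [5], [6], and alternating methods converge to it from a good initial estimate [7], [8]. Global results are of other kinds. For square dictionaries, the truth is the unique sharp local minimizer under suitable conditions [9]. For overcomplete ones, it is the global minimizer of a volume-regularized criterion [10]. Other methods search for one atom at a time [11], [12], [13]. In particular, Qu et al. [12] show that the local optimizers of an $\ell_4$ criterion are close to atoms, for incoherent tight frames with $K/M$ up to about three. These results do not say where an algorithm that updates a whole overcomplete dictionary can come to rest.

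Cheng and Dai [1] proposed ROAD, a single-stage formulation in rank-one matrices, together with two solvers based on the alternating direction method of multipliers (ADMM). Their convergence analysis, in the manner of [15], concerns the *inexact* solver with a large penalty and addresses stationarity only. Their best results come from the *exact* solver with the small penalty $\rho=10$, which they do not analyze. Its recovery error drops to essentially zero, while all benchmarks level off. Since the ROAD program is just $\ell_1$ dictionary learning in other variables, it is not clear why this should happen.

This paper shows that the solver is selective in its own right. The contributions are as follows.

- For any data with more than $K$ pairwise non-parallel samples, a stable fixed point must pass an explicit spectral test. For a moderate penalty, the test allows well-separated atoms to share only few samples.
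- In the noise-free random model, under the parameter restrictions (4) below, only the true decomposition passes the test. This covers all fixed points, however large or ill-conditioned, and recovery is exact for both factors.
- Under the same assumptions, the true decomposition is locally linearly attracting. With arbitrarily small random perturbations, a run that converges with a settled sparsity pattern and without a singular-value tie almost surely converges to the truth.

The closest work in spirit is that of Fannjiang and Zhang [14]. They prove that the attracting fixed points of a Douglas–Rachford method for phase retrieval are solutions, and the idea of separating solutions by stability type is theirs. Saddle-avoidance theorems for splitting methods, such as [16], conclude only that the limit is a local minimizer. To our knowledge, no classification like the present one was known for an algorithm that learns all atoms of an overcomplete dictionary together.

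Section II recalls ROAD and the data model. Section III states the results. Section IV linearizes the solver, Section V proves the results, and Section VI concludes.

### A. Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the entrywise $\ell_1$ norm, and $\|\cdot\|_{2,1}$ the sum of the column norms. Tuples of matrices carry the Euclidean norm. $A_\Omega$ consists of the columns of $A$ indexed by $\Omega$. The letter $C$ denotes absolute constants.

## II. Background

### A. ROAD and Its Exact ADMM Solver

For $Y=[y_1,\dots,y_N]\in\mathbb R^{M\times N}$, the noise-free ROAD program is

$$\min\ \sum_{k=1}^K\|Z_k\|_{2,1}\quad\text{s.t.}\quad \sum_kZ_k=Y,\quad \operatorname{rank}Z_k\le1. \tag{1}$$

Let $\operatorname{sh}$ apply $a\mapsto(1-1/(\rho\|a\|))_+\,a$ to every column, and let $\operatorname{r1}$ return a best approximation of rank at most one. The exact ADMM of [1] is

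$$\begin{aligned}
X_{1,k}^{l+1}&=\operatorname{sh}(X_{3,k}^l+\Lambda_{1,k}^l),\qquad X_{2,k}^{l+1}=\operatorname{r1}(X_{3,k}^l+\Lambda_{2,k}^l),\\
X_3^{l+1}&=\arg\min_W\sum_{i=1}^2\sum_k\|W_k-X_{i,k}^{l+1}+\Lambda_{i,k}^l\|_F^2+\Big\|\sum_kW_k-Y+\Lambda_3^l\Big\|_F^2,\\
\Lambda_{i,k}^{l+1}&=\Lambda_{i,k}^l+X_{3,k}^{l+1}-X_{i,k}^{l+1},\qquad \Lambda_3^{l+1}=\Lambda_3^l+\sum_kX_{3,k}^{l+1}-Y .
\end{aligned}\tag{2}$$

We use its Douglas–Rachford form. For $W=(W_k)_k$, put $\iota(W)=(W,W,\sum_kW_k)$. Let $V$ be the range of $\iota$, and let $P,P^\perp$ be the orthogonal projections onto $V,V^\perp$. Define

$$\operatorname{prox}(U,B,E)=\big((\operatorname{sh}U_k)_k,(\operatorname{r1}B_k)_k,Y\big).$$

Let $\boldsymbol\Lambda^l$ be the triple of multipliers, $u^l=\iota(X_3^l)+\boldsymbol\Lambda^l$, and $p=\operatorname{prox}(u^l)$. Then (2) reads $\iota(X_3^{l+1})=P(p-\boldsymbol\Lambda^l)$ and $\boldsymbol\Lambda^{l+1}=P^\perp(\boldsymbol\Lambda^l-p)$. After the first iteration $\boldsymbol\Lambda^l\in V^\perp$, and

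$$u^{l+1}=T(u^l),\qquad T(u)=P\operatorname{prox}(u)+P^\perp(u-\operatorname{prox}(u)). \tag{3}$$

We call $u^*$ a *fixed point* if $T(u^*)=u^*$ for some choice of the rank-one approximations. Equivalently, $Pu^*$ is a value of $\operatorname{prox}(u^*)$. Then $Pu^*=\iota(Z)$ with $Z$ feasible for (1), and we call $Z$ the *decomposition* of $u^*$.

### B. Data Model

As in [1], $Y=D^0X^0$. The atoms $a_1,\dots,a_K$ of $D^0$ are normalized independent standard Gaussian vectors in $\mathbb R^M$. Column $n$ of $X^0=(c_{jn})$ has a uniformly random support $I_n$ of size $S$ and standard Gaussian nonzero entries. All choices are independent.

Write $c_j\in\mathbb R^N$ for the $j$th row of $X^0$ and $\Omega_j^0$ for its support, whose expected size is $m=NS/K$. A decomposition is *true* if it equals $(a_jc_j^T)_j$ up to order, and *spurious* otherwise.

## III. The Stable Fixed Points of ROAD

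**Definition 1.** A fixed point $u^*$ is *stable* if there is a finite $L$ such that every run started sufficiently near $u^*$ satisfies $\|u^l-u^*\|\le L\|u^0-u^*\|$ for all $l$.

For a convex problem, every fixed point of the Douglas–Rachford map is stable with $L=1$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $S\ge2$, $K\ge M$ and $H=\max\{S,K/M,\rho,\log N\}$. Suppose that*

$$\rho\ge C_0SK/M,\qquad M\ge H^{C_0},\qquad N\ge H^{C_0}K^2. \tag{4}$$

*Then, with probability at least $1-1/N$, the following statements hold.*

*(a) There is a stable fixed point with the true decomposition. Every run started sufficiently near it converges linearly to a fixed point with the true decomposition.*

*(b) No fixed point $u^*$ with a spurious decomposition is stable. Either $T$ is discontinuous at $u^*$, or there are $v\ne0$ and $\mu>1+K^{-1/2}$ such that, for every fixed $l$,*

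$$T^l(u^*+tv)=u^*+\mu^ltv+o(t)\qquad(t\downarrow0).$$

For example, fix $S$, $K/M$ and any $\rho\ge C_0SK/M$. The theorem then applies for large $M$ and all $N$ from $K^2\operatorname{polylog}K$ to $\exp(M^{1/C_0})$. The lower bound on $\rho$ has no logarithmic factor, so one constant penalty serves in all large dimensions.

Next consider perturbed runs $u^{l+1}=T(u^l)+\omega^l$ from a given $u^0$. The $\omega^l$ are independent, have densities, and tend to zero almost surely. They may be arbitrarily small. We say that a run *settles* if $u^l$ converges, the rank-one approximations at its limit are unique, and the set of nonzero columns of the matrices $X_{1,k}^l$ is eventually constant.

**Corollary 2.** *On the event of Theorem 1, for every initial point, almost surely a perturbed run that settles converges to a fixed point with the true decomposition.*

### A. Discussion: Why a Moderate Penalty

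In (2), a violation of $\sum_kZ_k=Y$ is shared among $K$ components, so the constraint restores feasibility only weakly. This lets an atom and its coefficient row drift together under the force of the multiplier, unless that force is small on the samples that use the atom. Lemma 3 makes this precise.

For coefficients of order one, the lemma implies that a well-separated atom can appear in only $O(\rho m/\sqrt K)$ of the samples of an atom used $m$ times. Thus the objective is an $\ell_1$ norm, but stability restricts the *supports*.

The restriction disappears as $\rho\to\infty$. By Lemma 4 and Finsler's lemma, every local minimizer of (1) with nonzero components, strict complementarity and the second-order sufficient condition is stable for large $\rho$, whether it is true or not.

## IV. Linearization of the Exact ADMM

This section is deterministic. We assume only that $Y$ has more than $K$ pairwise non-parallel columns. In the model of Theorem 1 this holds almost surely.

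### A. Fixed Points

Write $Z_k=d_kx_k^T$ with $\|d_k\|=1$, and put $D=[d_1,\dots,d_K]$ and $X=(x_{kn})$. Define

$$\Omega_k=\{n:x_{kn}\ne0\},\quad J_n=\{k:x_{kn}\ne0\},\quad \gamma_k=\|x_k\|_1,\quad Q_k=I-d_kd_k^T.$$

Write $u^*-\iota(Z)=\rho^{-1}((G_k)_k,(F_k)_k,-\Lambda)$. By the Eckart–Young theorem, $u^*$ is a fixed point with decomposition $Z$ exactly when $\sum_kZ_k=Y$ and, for every $k$,

$$\Lambda=G_k+F_k,\quad G_k\in\partial\|Z_k\|_{2,1},\quad d_k^TF_k=0,\quad F_kx_k=0,\quad \|F_k\|\le\rho\|x_k\|. \tag{5}$$

The columns $g_{kn}$ of $G_k$ have norm at most one, and $g_{kn}=\operatorname{sign}(x_{kn})d_k$ for $n\in\Omega_k$. Hence the columns $\lambda_n$ of $\Lambda$ satisfy

$$\langle\lambda_n,d_k\rangle\in\partial|x_{kn}|,\qquad \Lambda x_k=\gamma_kd_k,\qquad (F_k)_{\Omega_k}=Q_k\Lambda_{\Omega_k}. \tag{6}$$

No $x_k$ vanishes. Otherwise $F_k=0$ and all $\|\lambda_n\|\le1$. Then $d_i=\pm\lambda_n$ for every $i\in J_n$, so every sample is parallel to one of the $K$ atoms, contrary to assumption.

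We say that $u^*$ has a *tie* if $\|F_k\|=\rho\|x_k\|$ for some $k$. Then $\operatorname{prox}(u^*)$ has a second value $p'\ne\iota(Z)$. Add to each input of $\operatorname{r1}$ a small positive multiple of the corresponding block of $p'$. This makes the approximations unique and close to those in $p'$. Since $P-P^\perp$ is an isometry, $T$ then moves by nearly $\|p'-\iota(Z)\|$. So $T$ is discontinuous at a tie, and $u^*$ is not stable.

### B. Directional Derivatives

Suppose there is no tie. Then $T$ is Lipschitz near $u^*$. Let $\mathcal C$ be the closed convex cone of all $p=(U,B,0)$ with the following form.

- The column $U_{kn}$ of $U_k$ is arbitrary if $n\in\Omega_k$. It lies in $\mathbb R_+g_{kn}$ if $n\notin\Omega_k$ and $\|g_{kn}\|=1$. Otherwise it is zero.
- $B_k=e_kx_k^T+d_kz_k^T$ with $e_k\perp d_k$.

On $\mathcal C$ define $q(p)=\|p\|^2+h(p)$, where

$$\rho\,h(p)=\sum_k\sum_{n\in\Omega_k}\frac{\|Q_kU_{kn}\|^2}{|x_{kn}|}-2\sum_ke_k^TF_kz_k. \tag{7}$$

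Since $\|B_k\|_F^2=\|e_k\|^2\|x_k\|^2+\|z_k\|^2$,

$$h(p)\ge-\max_k\frac{\|F_k\|}{\rho\|x_k\|}\,\|p\|^2 . \tag{8}$$

Hence $q$ is positive definite. The directional derivative of $\operatorname{prox}$ at $u^*$ is

$$J(v)=\arg\min_{p\in\mathcal C}\ \tfrac12q(p)-\langle v,p\rangle. \tag{9}$$

To verify (9), treat the blocks separately. On a nonzero column, the derivative of $\operatorname{sh}$ is the inverse of $I+Q_k/(\rho|x_{kn}|)$. On a zero column, it is the projection onto $\mathbb R_+g_{kn}$ if $\|g_{kn}\|=1$, and zero otherwise.

For $\operatorname{r1}$, parametrize nearby rank-one matrices by $(d_k+e)(x_k+z)^T$ with $e\perp d_k$. The squared distance to $Z_k+F_k/\rho+tv$ has the second-order expansion

$$\text{const}+\|B\|_F^2-\tfrac2\rho e^TF_kz-2t\langle v,B\rangle,\qquad B=ex_k^T+d_kz^T.$$

The implicit function theorem gives (9). The directional derivative of $T$ is therefore

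$$T'(v)=PJ(v)+P^\perp(v-J(v)).$$

### C. A Test for Instability

Put

$$\eta=4\rho/\sqrt K,\qquad \beta_k=\eta\gamma_k+\eta^2\|x_k\|^2 .$$

**Lemma 3.** *Let $K\ge2$ and let $u^*$ be a fixed point without a tie. If*

$$\|Q_k\Lambda_{\Omega_k}\|^2\le\beta_k \tag{10}$$

*fails for some $k$, then $T'(v)=\mu v$ for some $v\neq0$ and $\mu>1+K^{-1/2}$.*

*Proof.* We use a variational argument of the kind familiar for overdamped quadratic pencils [17]. For $\mu>1$ define

$$R_\mu(p)=q(p)-\frac{\|Pp\|^2}{\mu}+\frac{\|P^\perp p\|^2}{\mu-1}=h(p)+\frac{\mu-1}{\mu}\|Pp\|^2+\frac{\mu}{\mu-1}\|P^\perp p\|^2 .$$

Let $W=ex_k^T+d_kz^T$, with $e\perp d_k$ and $z$ supported on $\Omega_k$. Let $p\in\mathcal C$ have $U_k=B_k=W$ and all other blocks zero. Comparing $p$ with $\iota((\delta_{ik}W-W/K)_i)$ gives $\|P^\perp p\|^2\le2\|W\|_F^2/K$. Also $\|Pp\|^2\le2\|W\|_F^2$. At $\mu_0=(1-K^{-1/2})^{-1}$, equations (6) and (7) give

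$$\rho R_{\mu_0}(p)\le(\gamma_k+\eta\|x_k\|^2)\|e\|^2+\eta\|z\|^2-2e^T\Lambda z .$$

If (10) fails, the right side is negative for suitable $e$ and $z$.

For large $\mu$, the form $R_\mu$ is positive on $\mathcal C\setminus\{0\}$. By continuity, for some $\mu>\mu_0$ its minimum over unit vectors of $\mathcal C$ is zero. A minimizer $p$ then minimizes $R_\mu$ over all of $\mathcal C$. Its first-order condition is the optimality condition of the convex problem (9) for

$$v=\frac{Pp}{\mu}-\frac{P^\perp p}{\mu-1}\neq0 .$$

Thus $J(v)=p$, and $T'(v)=Pp-\frac{\mu}{\mu-1}P^\perp p=\mu v$. ∎

### D. A Test for Stability

**Lemma 4.** *Let $u^*$ be a fixed point with $\|g_{kn}\|<1$ for all $n\notin\Omega_k$, and $\|F_k\|<\rho\|x_k\|/2$ for all $k$. Suppose that*

$$h(p)+\|P^\perp p\|^2>0\qquad\text{for all }p\in\mathcal C\setminus\{0\}. \tag{11}$$

*Then $u^*$ is stable, and nearby runs converge linearly to fixed points with the same decomposition.*

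*Proof.* Here $\mathcal C$ is a subspace, $J$ is linear and symmetric with range $\mathcal C$, and $T$ is smooth near $u^*$. Put $\mathcal E=V^\perp\cap\mathcal C^\perp$. By (5), $u^*+v_0$ is a fixed point with the same decomposition for every small $v_0\in\mathcal E$. Also $\langle v_0,T'v\rangle=\langle v_0,v\rangle$, so $\mathcal E^\perp$ is invariant under $T'$.

Let $T'v=\mu v$ with $v\ne0$ in the complexification of $\mathcal E^\perp$, and put $p=Jv$. Then

$$\mu Pv=Pp,\qquad(\mu-1)P^\perp v=-P^\perp p,\qquad q(p)=p^*v.$$

If $\mu=1$, then $P^\perp p=0$ and $q(p)=\|p\|^2$. By (11), $p=0$. Hence $v\in\mathcal E$, a contradiction.

If $\mu\notin\{0,1\}$, then $p\neq0$. Normalize $\|p\|=1$ and write $\alpha=\|P^\perp p\|^2$ and $h=h(p)$. We get $1+h=(1-\alpha)/\mu-\alpha/(\mu-1)$, that is,

$$(1+h)\mu^2-(2+h-2\alpha)\mu+(1-\alpha)=0 .$$

By (11), the product of the roots lies in $[0,1)$. The polynomial equals $\alpha\ge0$ at $1$. At $-1$ it equals $4+2h-3\alpha$, which is positive because $h>-1/2$ by (8). Therefore $|\mu|<1$.

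Choose a norm on $\mathcal E^\perp$ in which $T'$ is a contraction. For $v_0\in\mathcal E$ and $v_1\in\mathcal E^\perp$,

$$T(u^*+v_0+v_1)=u^*+v_0+T'v_1+O\big((\|v_0\|+\|v_1\|)\|v_1\|\big).$$

By induction, along a nearby run $v_1$ decays geometrically and the increments of $v_0$ are $O(\|v_1\|)$. Both claims follow. ∎

## V. Proof

We write $\alpha\lesssim\beta$ for $\alpha\le H^C\beta$, where $C$ is an absolute constant that does not depend on $C_0$. The constant $C_0$ is chosen last. By (4), any such factor $H^C$ is then negligible against a fixed positive power of $K$ or of $m/K$. Note that $K\lesssim M$, $\eta\lesssim K^{-1/2}$ and $MK\le H^{-C_0}N$.

### A. Properties of the Data

Let $\Theta=(\theta_{jn})$ be the sign matrix of $X^0$, with columns $\theta_n$. Put $w=\max_n\sum_j|c_{jn}|$.

**Lemma 5.** *With probability at least $1-1/(2N)$, the following hold for all $i\ne j$.*

*(D1) $\|D^0\|^2\le CK/M$, $|\langle a_i,a_j\rangle|\lesssim K^{-1/2}$, and $w\lesssim1$.*

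*(D2) $|\Omega_j^0|\le2m$, at least $m/2$ entries of $c_j$ have magnitude at least $1/2$, and $m/(2K)\le|\Omega_i^0\cap\Omega_j^0|\le2Sm/K$.*

*(D3) For every $v\in\mathbb R^M$ and $t\ge H^{-C_0/3}$, at most $3tm$ samples $n\in\Omega^0_j$ have $|\langle v,y_n\rangle|<t|\langle v,a_j\rangle|$. At most $3Stm$ samples $n\in\Omega_j^0$ have $\min_{i\in I_n}|c_{in}|\le t$.*

*(D4) $\|\Theta\|^2\le Cm$. With row $j$ deleted, $\Theta_{\Omega_j^0}$ has squared norm at most $CSm/K$.*

*Proof.* (D1) follows from standard Gaussian bounds [20]. (D2) follows from Chernoff's inequality, since every expected count is at least $m/K\ge H^{C_0}$.

For (D3), condition on $D^0$ and $\Omega_j^0$. Given $I_n$, the variable $\langle v,y_n\rangle$ is centered Gaussian with variance at least $\langle v,a_j\rangle^2$. The two events therefore have probabilities at most $t$ and $St$. Slabs in $\mathbb R^M$ and half-lines in $\mathbb R$ have VC dimension $O(M)$. For such a class and at most $2m$ independent identically distributed points, all counts are within $C\sqrt{Mm}$ of their means with probability at least $1-e^{-M}$. This is the VC bound [20, Ch. 8] with the bounded differences inequality. Finally $C\sqrt{Mm}\le tm$.

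For (D4), we use the matrix Chernoff bound [19]. A sum of independent positive semidefinite $K\times K$ matrices of norm at most $S$, whose mean has norm at most $\nu$, has norm above $2\nu$ with probability at most $Ke^{-\nu/(3S)}$. Apply it to $\sum_n\theta_n\theta_n^T$ with $\nu=m$. Conditionally on $\Omega^0_j$, apply it to the submatrix with $\nu=2Sm/K$. ∎

By (D1), the Gram matrix of each $D^0_{I_n}$ has eigenvalues in $[1/2,2]$. Its inverse differs from the identity by entries $\lesssim K^{-1/2}$.

Given any $D\in\mathbb R^{M\times K}$, call a sample $n$ *accidental* if there is a set $J$ such that the span of $D_J$ contains $y_n$ but not all $a_j$ with $j\in I_n$. The next lemma is a dimension count of the type used for matrix rigidity [18].

**Lemma 6.** *Almost surely, any $M$ true atoms are linearly independent, and every $D\in\mathbb R^{M\times K}$ has the following properties.*

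*(G1) At most $MK$ samples are accidental.*

*(G2) If $\ker D$ contains $r$ linearly independent $t$-sparse vectors, then at least $r-2tK/M$ true atoms are not combinations of $t$ columns of $D$.*

*Proof.* Almost surely, the entries of the unnormalized atoms are algebraically independent over $\mathbb Q$. This gives the first claim. Likewise, the $NS$ nonzero coefficients are algebraically independent over $\mathbb Q(D^0)$.

For an accidental sample, there is a vector $v$ with entries in $\mathbb Q(D)$ that is orthogonal to $D_J$ but not to some $a_j$, $j\in I_n$. The equation $\langle v,y_n\rangle=0$ expresses $c_{jn}$ rationally through $D$, $D^0$ and the other coefficients of that sample. If there are $r'$ accidental samples, comparing transcendence degrees gives $NS\le MK+NS-r'$. This proves (G1).

For (G2), the null vectors express $r$ columns of $D$ through the other $K-r$ columns and at most $tr$ numbers. Suppose $K'$ true atoms are $t$-sparse combinations of columns of $D$. Their unnormalized entries then lie in a field generated by $M(K-r)+tr+tK'$ numbers. Hence $MK'\le M(K-r)+2tK$. ∎

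### B. The True Decomposition Attracts

Let $Q_j^0=I-a_ja_j^T$. The first two requirements on the next multiplier are the optimality conditions of [6]. Its leading term is the least-squares certificate of Fuchs [21].

**Lemma 7.** *Outside a further event of probability $1/(2N)$, there is $\Lambda^0=[\lambda_1^0,\dots,\lambda_N^0]$ such that*

$$\langle\lambda_n^0,a_j\rangle=\theta_{jn}\ \ (j\in I_n),\qquad Q_j^0\Lambda^0c_j=0,\qquad\|\lambda_n^0-D^0\theta_n\|\lesssim K^{-1/2}, \tag{12}$$

$$\|\Lambda^0\|^2\le CmK/M,\qquad\|Q_j^0\Lambda^0_{\Omega_j^0}\|^2\le CmS/M. \tag{13}$$

*Proof.* Let $(a_{in}^*)_{i\in I_n}$ be the basis of the span of $D^0_{I_n}$ dual to its columns. Let $\Pi_n$ project onto the orthogonal complement of that span. Put

$$\bar\lambda_n=\sum_{i\in I_n}\theta_{in}a^*_{in},\qquad \lambda_n^0=\bar\lambda_n+\Pi_n\sum_i\theta_{in}e_i,\qquad e_i\perp a_i .$$

The first condition in (12) holds for all $e_i$. The second is the linear system

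$$\sum_i\mathcal M_{ji}e_i=-r_j,\qquad\mathcal M_{ji}=\sum_nc_{jn}\theta_{in}\Pi_n,\qquad r_j=Q_j^0\sum_nc_{jn}\bar\lambda_n .$$

The range of $\mathcal M_{ji}$ lies in $a_j^\perp$. For a unit vector $e\perp a_j$, (D1) and (D2) give

$$\sum_n|c_{jn}|\,e^T(I-\Pi_n)e\le2\sum_n|c_{jn}|\sum_{i\in I_n\setminus\{j\}}\langle a_i,e\rangle^2\lesssim m/K .$$

Since $\|c_j\|_1\ge m/4$, we have $\mathcal M_{jj}\succeq(m/8)I$ on $a_j^\perp$.

For independent signs and fixed matrices $E_n$ of size at most $M\times M$, the bound

$$\Pr\Big(\Big\|\sum_n\pm E_n\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2}{2\sum_n\|E_n\|^2}\Big)$$

holds [19]. Apply it to the signs outside row $j$, conditionally on everything else. It gives $\|\mathcal M_{ji}\|\lesssim\sqrt{m/K}$ for $i\ne j$, so $\sum_{i\ne j}\|\mathcal M_{ji}\|\le m/16$. By block diagonal dominance, the system has a solution with $\max_i\|e_i\|\le16\max_j\|r_j\|/m$. Now

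$$r_j=\sum_n|c_{jn}|Q_j^0a^*_{jn}+\sum_n\sum_{i\in I_n\setminus\{j\}}c_{jn}\theta_{in}Q_j^0a^*_{in}.$$

By (D2), the first sum is $Q_j^0D^0v$ for a vector with entries $|v_i|\lesssim(m/K)K^{-1/2}$. Its norm is therefore $\lesssim m/K$. The second has norm $\lesssim\sqrt m$ by the same tail bound. Hence $S\max_i\|e_i\|\le K^{-1/2}$.

Thus $\Lambda^0=D^0(\Theta+\Theta')+W$. Here $\Theta'$ is supported on the support of $\Theta$ and has entries $\lesssim K^{-1/2}$, and the columns of $W$ have norm at most $K^{-1/2}$. This proves (12).

The Schur test and (D2) give $\|\Theta'\|^2\le m$. They give the bound $m/K$ for the squared norm of $\Theta'_{\Omega_j^0}$ with row $j$ deleted. Also $\|W\|_F^2\le m$ and $\|W_{\Omega_j^0}\|_F^2\le2m/K$. Since $Q_j^0a_j=0$, (D1) and (D4) now give (13). ∎

*Proof of Theorem 1(a).* Take $Z_k=a_kc_k^T$, $G_k=a_ka_k^T\Lambda^0$ and $F_k=Q_k^0\Lambda^0$. Off the support, (12) and (D1) give $|\langle\lambda_n^0,a_k\rangle|\lesssim K^{-1/2}$. Since $\|c_k\|^2\ge m/8$, (13) and (4) give $\|F_k\|<\rho\|c_k\|/2$. So (5) holds, and only (11) remains to be checked in Lemma 4.

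For $p=(U,B,0)\in\mathcal C$, put $\alpha=\|P^\perp p\|^2$. Write $U_{kn}=t_{kn}a_k+U_{kn}^\perp$ with $U^\perp_{kn}\perp a_k$, and let

$$R=\sum_k\sum_{n\in\Omega_k^0}\|U^\perp_{kn}\|^2/|c_{kn}|.$$

Because $\alpha=\min_W\|p-\iota(W)\|^2$, the Cauchy–Schwarz inequality gives

$$\sum_k\|U_k-B_k\|_F^2\le2\alpha,\qquad\Big\|\sum_kU_k\Big\|_F^2\le(K+1)\alpha . \tag{14}$$

If $|c_{kn}|\ge1/2$, then

$$\tfrac12\|e_k\|^2\le2\|U_{kn}^\perp\|^2/|c_{kn}|+4\|U^\perp_{kn}-c_{kn}e_k\|^2.$$

Summing with (D2) and (14) gives $m\sum_k\|e_k\|^2\le32(R+\alpha)$.

Split $z=(z_{kn})$ into its parts on and off the true support. By (14), $\|z_{\rm off}\|^2\le2\alpha$. For each sample,

$$\sum_kt_{kn}^2\le2\Big\|\sum_kt_{kn}a_k\Big\|^2\le4\Big\|\sum_kU_{kn}\Big\|^2+4w\sum_{k\in I_n}\frac{\|U_{kn}^\perp\|^2}{|c_{kn}|}.$$

So (14) also gives $\|z_{\rm on}\|^2\le C(K\alpha+wR)$. Apply the two bounds of (13) to $z_{\rm off}$ and $z_{\rm on}$ respectively:

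$$2\Big|\sum_ke_k^TF_kz_k\Big|\le C\sqrt{R+\alpha}\,\sqrt{\frac{SK}M\alpha+\frac{Sw}MR}\le\frac R2+C\frac{SK}M\alpha .$$

Hence $\rho(h(p)+\alpha)\ge R/2+(\rho-CSK/M)\alpha$. By (4), this is positive unless $R=\alpha=0$. In that case the bounds above give $e=z=0$ and $U=B=0$. ∎

### C. Fixed Points That Pass the Test Are Bounded

In this subsection and the next, $u^*$ is any fixed point satisfying (10) for every $k$. By (6),

$$\ell_n:=\sum_k|x_{kn}|=\langle\lambda_n,y_n\rangle=\sum_{j\in I_n}c_{jn}\langle\lambda_n,a_j\rangle. \tag{15}$$

**Lemma 8.** *$\ell_n\lesssim1$ for all $n$, and $\|\Lambda_{\Omega_j^0}\|^2\lesssim m$ for all $j$.*

*Proof.* Put $\xi=\min_k\|x_k\|/\sqrt m$. Using (5) for a minimizing $k$,

$$\|\Lambda_{\Omega_j^0}\|\le(\rho\xi+\sqrt2)\sqrt m. \tag{16}$$

*1) All samples cost at most about $1+\xi$.* Let $L_j=\sup\{\langle v,a_j\rangle:\|D^Tv\|_\infty\le1\}$. Then $|\langle\lambda_n,a_j\rangle|\le L_j$. Every admissible $v$ has $|\langle v,y_n\rangle|\le\ell_n$. So (D3) shows that this linear program is bounded, and that

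$$\#\{n\in\Omega_j^0:\ell_n<tL_j\}\le3tm\qquad(t\ge H^{-C_0/3}). \tag{17}$$

Taking $t=1/12$ gives $mL_j\le48\sum_{n\in\Omega_j^0}\ell_n$. By (16), $\sum_n|c_{jn}\langle\lambda_n,a_j\rangle|\lesssim(1+\xi)m$. Summing over $j$ and using (15), we obtain $\sum_jL_j\lesssim(1+\xi)K$. A second use of (15), now with (D2), gives

$$mL_j\lesssim\sum_n|c_{jn}\langle\lambda_n,a_j\rangle|+\frac mK\sum_iL_i\lesssim(1+\xi)m .$$

Thus $\ell_n\le w\max_jL_j\lesssim1+\xi$. It remains to prove $\xi<2w$. Suppose instead that $\xi\ge2w$, which implies $\xi\ge1$.

*2) Costly samples have very sparse codes.* We have $\sum_n\ell_n^2\ge\sum_k\|x_k\|^2\ge2N\xi^2$ and $\ell_n\lesssim\xi$. Hence $\mathcal A=\{n:\ell_n\ge\xi\}$ has $\gtrsim N$ elements. For $n\in\mathcal A$, (15) provides $j(n)\in I_n$ with $|\langle\lambda_n,a_{j(n)}\rangle|\ge\xi/w$. Then $|\langle Q_k\lambda_n,a_{j(n)}\rangle|\ge\xi/(2w)$ for every $k$. So (10) gives

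$$o_{kj}:=\#\{n\in\mathcal A\cap\Omega_k:j(n)=j\}\lesssim\beta_k/\xi^2. \tag{18}$$

Apply (D3) with $v=a_j$ and a suitable $t=H^{-C}$. At least half of the $n\in\mathcal A$ then have $|\langle a_{j(n)},y_n\rangle|\gtrsim1$. For them, $y_n=\sum_kx_{kn}d_k$ implies $\xi^2\sum_{k\in J_n}\langle d_k,a_{j(n)}\rangle^2\gtrsim1$. Therefore

$$N\lesssim\xi^2\sum_{k,j}o_{kj}\langle d_k,a_j\rangle^2\lesssim\sum_k\beta_k\lesssim N(\eta\xi+\eta^2\xi^2).$$

It follows that $\eta\xi\gtrsim1$, and so

$$\xi\gtrsim\sqrt K,\qquad\sum_k\beta_k\lesssim N\xi^2/K\le m\xi^2. \tag{19}$$

Next, (6) and (10) give

$$\sum_n|J_n|(\|\lambda_n\|^2-1)=\sum_k\|Q_k\Lambda_{\Omega_k}\|_F^2\le M\sum_k\beta_k\lesssim N\xi^2.$$

Every term on the left is nonnegative, and $\|\lambda_n\|\ge\ell_n/w$. Using $\xi\gtrsim\sqrt K$, we conclude that

$$\sum_{n\in\mathcal B}|J_n|\lesssim N\quad\text{for every set }\mathcal B\text{ on which }\ell_n\gtrsim\xi. \tag{20}$$

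*3) $D$ has many sparse null vectors.* By (20) and (G1), there is $s\lesssim1$ such that $\gtrsim N$ samples of $\mathcal A$ are not accidental and have $|J_n|\le s$. Call them *good*. Since $|\Omega^0_j|\le2m$, there is a set $\mathcal J$ of $\gtrsim K$ indices, each of which equals $j(n)$ for $\gtrsim m$ good samples. For $j\in\mathcal J$ we have $L_j\ge\xi/w$.

Call $k$ *popular* if $\beta_k>m\xi^2/\sqrt K$. By (19), there are $\lesssim\sqrt K$ popular indices. By (18), the others have $o_{kj}\lesssim m/\sqrt K$. So for $j\in\mathcal J$ there are good samples $n,n'$ with $j(n)=j(n')=j$ such that $J_n\cap J_{n'}$ contains only popular indices.

These samples are not accidental, so $a_j=Db=Db'$ with $b,b'$ supported on $J_n,J_{n'}$. Every index in the support of $b$ is popular or lies in the support of the $2s$-sparse null vector $b-b'$.

Let $r$ be the dimension of the span of all $2s$-sparse null vectors of $D$. Their supports together contain at most $2sr$ indices. Thus all $a_j$, $j\in\mathcal J$, lie in the span of at most $2sr+H^C\sqrt K$ columns of $D$. These atoms span a space of dimension $\min(M,|\mathcal J|)\gtrsim K$. Hence $r\gtrsim K$.

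*4) Contradiction.* Apply (G2) with $t=\lceil\sqrt K\rceil\ge2s$. It gives a set $\mathcal N$ of $\gtrsim K$ indices whose true atoms are not combinations of $t$ columns of $D$.

For each $j\in\mathcal J$, (D2) shows that $\gtrsim m$ samples $n\in\Omega_j^0$ have $I_n\cap\mathcal N\neq\emptyset$. By (17), at least half of them have $\ell_n\gtrsim\xi$. Take the union over $j\in\mathcal J$, in which a sample occurs at most $S$ times, and discard accidental samples. This leaves $\gtrsim N$ samples with $\ell_n\gtrsim\xi$ and $|J_n|>\sqrt K$, contradicting (20). ∎

### D. Fixed Points That Pass the Test Are True

**Proposition 9.** *The decomposition of $u^*$ is true.*

*Proof.* We bound $\|X\|_1-\|X^0\|_1$ from below using $\Lambda^0$, and from above using $\Lambda$. The two bounds will be compatible only at the truth. By Lemma 8,

$$\beta_k\lesssim K^{-1/2}\gamma_k. \tag{21}$$

Fix $\varepsilon=H^{-C_1}$ and $\kappa=\varepsilon^{5/6}$. The large absolute constant $C_1$ is chosen before $C_0$. The constants implicit in $\lesssim$ do not depend on it.

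*1) A measure of discrepancy.* For unit vectors let $\operatorname{dist}(a,d)=\min\|a\pm d\|=(2-2|\langle a,d\rangle|)^{1/2}$. Define

$$\Delta_j=\min_k\operatorname{dist}(a_j,d_k),\qquad\tau_{kn}=\min_{j\in I_n}\operatorname{dist}(a_j,d_k),$$

$$\psi_n=\sum_k|x_{kn}|\tau_{kn}^2,\qquad\Psi_k=\sum_n|x_{kn}|\tau_{kn}^2,\qquad\Phi=m\sum_j\Delta_j^2+\sum_n\psi_n .$$

Say that $d_k$ is *near* $a_j$ if their distance is below $1/2$. By (D1), each $d_k$ is near at most one true atom. So $\tau_{kn}<1/2$ for at most $2m$ values of $n$, and

$$\gamma_k\lesssim m+\Psi_k. \tag{22}$$

Call $j$ *regular* if exactly one learned atom is near $a_j$ and $\Delta_j\le\varepsilon$. Relabel and change signs so that this atom is $d_j$ and $\|d_j-a_j\|=\Delta_j$. Let $\mathcal R$ be the set of regular indices and $b=K-|\mathcal R|$.

There are $K$ atoms of each kind. Hence the true atoms with several near atoms are no more numerous than those with none. This gives

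$$b\le2\,\#\{j:\Delta_j>\varepsilon\}\le\frac{2\Phi}{m\varepsilon^2}. \tag{23}$$

For $j\in\mathcal R$, put $z_j=x_j-c_j$. In $y_n=\sum_kx_{kn}d_k$, replace each $d_k$ by a nearest $\pm a_i$ with $i\in I_n$. The sum changes by at most $\sum_k|x_{kn}|\tau_{kn}$.

If $j\in I_n\cap\mathcal R$, the new coefficient of $a_j$ is $x_{jn}$ plus terms $\pm x_{kn}$ with $\tau_{kn}\ge1/2$. Since $D^0_{I_n}$ has least singular value at least $1/2$,

$$|z_{jn}|\le4\sum_k|x_{kn}|\tau_{kn}\lesssim\sqrt{\psi_n}. \tag{24}$$

If $j\in\mathcal R\setminus I_n$, then $z_{jn}=x_{jn}$ and $\tau_{jn}\ge1/2$. Therefore

$$\sum_{j\in\mathcal R}\|z_j\|^2\lesssim\Phi. \tag{25}$$

If $I_n\subset\mathcal R$, then $\tau_{kn}=\Delta_k$ for $k\in I_n$, and $\tau_{kn}\ge1/2$ for all other $k$. In this case (24) improves to

$$|z_{jn}|\lesssim\psi_n+\sum_{i\in I_n}\Delta_i\qquad(j\in I_n). \tag{26}$$

*2) The lower bound.* Since $\langle\Lambda^0,Y\rangle=\|X^0\|_1$,

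$$\|X\|_1-\|X^0\|_1=\sum_kE_k,\qquad E_k=\sum_n\big(|x_{kn}|-x_{kn}\langle\lambda_n^0,d_k\rangle\big).$$

Let $k\in\mathcal R$. For $n\notin\Omega_k^0$, (12) and $\|d_k-a_k\|\le\varepsilon$ give $|\langle\lambda_n^0,d_k\rangle|\le1/2$. The $n$th term is then at least $|x_{kn}|\tau_{kn}^2/4$. For $n\in\Omega_k^0$, it is at least

$$|x_{kn}|\Delta_k^2/2-x_{kn}\langle\lambda_n^0,Q_k^0d_k\rangle.$$

Because $Q_k^0\Lambda^0c_k=0$, we may replace $x_{kn}$ by $z_{kn}$ when summing the last expression's second term over $\Omega_k^0$. Then (13) gives

$$E_k\ge\Psi_k/4-C\sqrt{mS/M}\,\Delta_k\|z_k\|.$$

By (25), these losses sum to $\lesssim K^{-1/2}\Phi$.

Let $k\notin\mathcal R$. By (D1), only $\lesssim K^{2/5}$ true atoms have $|\langle a_i,d_k\rangle|>K^{-1/5}$. By (D2), only $\lesssim mK^{-1/5}$ samples contain two of them. On each such sample, the $n$th term falls short of $|x_{kn}|\tau_{kn}^2/4$ by $\lesssim1$. For all other samples, (12) gives

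$$|\langle\lambda_n^0,d_k\rangle|\le1-\tau_{kn}^2/2+H^CK^{-1/5}.$$

The right side is at most $1-\tau_{kn}^2/4$ unless $\tau_{kn}<1/2$, which happens at most $2m$ times. Hence $E_k\ge\Psi_k/4-H^CmK^{-1/5}$. With (23), we obtain

$$\|X\|_1-\|X^0\|_1\ge\frac14\sum_n\psi_n-H^C\varepsilon^{-2}K^{-1/5}\Phi. \tag{27}$$

*3) The upper bound.* For each entry $(j,n)$ with $j\in I_n$, and any choice of $k$, (6) gives

$$c_{jn}\langle\lambda_n,a_j\rangle\le(1-\Delta_j^2/2)|c_{jn}|+c_{jn}\langle Q_k\lambda_n,a_j\rangle. \tag{28}$$

By (15), the left sides sum to $\|X\|_1$. By (D2), the first terms on the right sum to at most $\|X^0\|_1-\frac m8\sum_j\Delta_j^2$. We split the entries into three classes and bound the last terms.

*Class 1: $j\in\mathcal R$ and $x_{jn}\ne0$.* Choose $k=j$. By (6), $\sum_nx_{jn}Q_j\lambda_n=0$. The terms for a given $j$ therefore sum to

$$-\sum_{n\in\Omega_j}z_{jn}\langle Q_j\lambda_n,a_j\rangle\le\sqrt{\beta_j}\,\Delta_j\|z_j\|,$$

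where we used (10) and $\|Q_ja_j\|\le\Delta_j$. By (22), $\sum_{j\in\mathcal R}\gamma_j\Delta_j^2\lesssim\Phi$. With (21) and (25), the total is $\lesssim K^{-1/4}\Phi$.

*Class 2: the other entries with $|c_{jn}|>\kappa$.* By (D1), $|\langle a_j,y_n\rangle|\ge\kappa/2$. So some $k\in J_n$ has

$$|\langle d_k,a_j\rangle|\ge\kappa/(2\ell_n)\ge2\varepsilon.$$

Choose this $k$. It is not regular. Indeed, a regular $k\ne j$ has $|\langle d_k,a_j\rangle|<2\varepsilon$, and a regular $k=j$ would put the entry in Class 1.

By (D1), a given $k$ is paired with $\lesssim\varepsilon^{-2}$ indices $j$. By (10), (21) and (22), each pair contributes at most

$$\|c_j\|\sqrt{\beta_k}\lesssim K^{-1/4}(m+\Psi_k).$$

By (23), the total is $\lesssim\varepsilon^{-4}K^{-1/4}\Phi$.

*Class 3: the other entries with $|c_{jn}|\le\kappa$.* Choose $d_k$ nearest to $a_j$, so that $\|Q_ka_j\|\le\Delta_j$. Let $\Sigma$ be the sum of $c_{jn}^2$ over the class. By Lemma 8 and the Cauchy–Schwarz inequality, the total is $\lesssim\sqrt{\Sigma\Phi}$.

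By (D3), each $\Omega_i^0$ contains $\lesssim\kappa m$ samples having an entry of this class. The samples with $I_n\not\subset\mathcal R$ therefore contribute $\lesssim\kappa^3mb\lesssim\kappa^3\varepsilon^{-2}\Phi$ to $\Sigma$.

In the remaining samples, a Class 3 entry has $x_{jn}=0$, so $|c_{jn}|=|z_{jn}|\le\kappa$. By (26),

$$c_{jn}^2\lesssim\kappa\psi_n+\sum_{i\in I_n}\Delta_i^2.$$

These samples contribute $\lesssim\kappa\Phi$. Thus $\Sigma\lesssim\varepsilon^{1/2}\Phi$, and the total for Class 3 is $\lesssim\varepsilon^{1/4}\Phi$.

Summing (28) now gives

$$\|X\|_1-\|X^0\|_1\le-\frac m8\sum_j\Delta_j^2+H^C\big(\varepsilon^{1/4}+\varepsilon^{-4}K^{-1/4}\big)\Phi. \tag{29}$$

*4) Exact recovery.* By (27) and (29),

$$\Phi\le H^C\big(\varepsilon^{1/4}+\varepsilon^{-4}K^{-1/5}\big)\Phi.$$

Choose $C_1$, and then $C_0$, so that the factor on the right is below one. Then $\Phi=0$. All $\Delta_j$ vanish, so $D=D^0$ after relabeling. All $\psi_n$ vanish, so $J_n\subset I_n$. Since $D^0_{I_n}$ has independent columns, $X=X^0$. ∎

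*Proof of Theorem 1(b).* A spurious fixed point with a tie is a point of discontinuity, by Section IV-A. One without a tie violates (10), by Proposition 9. Lemma 3 then gives $T'(v)=\mu v$. Since $T$ is locally Lipschitz, the expansion of $T^l$ follows by induction. As $\mu^l$ is unbounded, $u^*$ is not stable. ∎

### E. Perturbed Runs

*Proof of Corollary 2.* Suppose a run settles at $u^*$. Then $T$ is continuous at $u^*$, so $u^*$ is a fixed point without a tie. Let $\Gamma$ be the eventual set of nonzero columns. Define $T_\Gamma$ by replacing $\operatorname{sh}$ with $a\mapsto a-a/(\rho\|a\|)$ on the columns in $\Gamma$, and with zero on the others. This map is smooth near $u^*$, fixes $u^*$, and eventually agrees with $T$ along the run.

Its derivative is given by (9) with $\mathcal C$ replaced by a subspace. In this subspace, a column with $n\notin\Omega_k$ ranges over $\mathbb Rg_{kn}$ if it belongs to $\Gamma$, and is zero otherwise. The subspace contains the test vectors of Lemma 3. So if $u^*$ is spurious, the same proof gives an eigenvalue of $T_\Gamma'$ larger than one.

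We finish with the usual cone argument [22]. Split the space into the spectral subspace of eigenvalues of modulus above one and its complementary spectral subspace. Use adapted norms on the two parts. There is an open ball $\mathcal U$ around $u^*$ on which $T_\Gamma$ has the following property. If the difference of two points has its first component at least as large as its second, then so does the difference of their images, and the first component grows by a fixed factor above one.

A common perturbation does not change differences. Hence, for a fixed sequence of later perturbations, the starting points whose $T_\Gamma$-orbits remain in $\mathcal U$ form a Lipschitz graph over a subset of the second subspace. This is a Lebesgue null set.

For $l\ge1$, the state $u^l$ has a density and is independent of $\omega^l,\omega^{l+1},\dots$. So the run has probability zero of following $T_\Gamma$ inside $\mathcal U$ from time $l$ onward. There are finitely many sets $\Gamma$. For each, countably many balls $\mathcal U$ cover all possible spurious limits. A union bound over $\Gamma$, $\mathcal U$ and $l$ completes the proof. ∎

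## VI. Conclusion

For noise-free random sparse data in the regime (4), the exact ADMM of ROAD has a stable fixed point at the true decomposition and at no other. A stable limit therefore has zero recovery error, which agrees with the absence of an error floor reported in [1]. The mechanism is a spectral restriction on the multiplier, which a moderate penalty imposes and a very large penalty does not.

Three limitations remain. First, we do not prove convergence from an arbitrary start. Corollary 2 does not exclude runs that fail to converge, approach a tie, or keep changing their support. Second, the constant $C_0$ is not optimized, so the theorem does not cover the small dimensions tested in [1]. Third, those experiments suggest that far fewer than $K^2$ samples should suffice.
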